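\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\oy}{\overline{y}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Limsup}{Lim\,sup}

\title{A short proof of the coderivative criteria at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Elementary proofs are given of the theorems of Kim, Ph\d{a}m, Tung and Tuyen on well-posedness at infinity and on Mordukhovich's criterion at infinity. Both are obtained by minimizing, over the graph of the mapping, one explicit function that is differentiable at its minimizers. Ekeland's principle, subdifferential calculus and the classical Mordukhovich criterion are not used. The exact moduli follow from the same argument, and a second explicit minimization gives Fermat's rule at infinity.
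\end{abstract}

\maketitle

\section{Introduction}

Linear openness, metric regularity and the Lipschitz-like property describe how the solutions of an inclusion $y\in F(x)$ respond to changes in the data. For a mapping $F\colon\R^n\rightrightarrows\R^m$ with closed graph, each of these properties can be read off from the coderivative of $F$ at the reference point \cite{M93}; the monographs \cite{I17,M06,M18,RW98} give full accounts.

Kim, Ph\d{a}m, Tung and Tuyen \cite{KPTT} carried this theory over to the situation where $\|x\|\to\infty$ while $y$ tends to a finite value $\oy$. They defined a coderivative $D^*F(\infty,\oy)$ and proved two criteria. The first \cite[Theorem~4.1]{KPTT} characterizes well-posedness at infinity by $\ker D^*F(\infty,\oy)=\{0\}$. The second \cite[Theorem~4.5]{KPTT} identifies the Lipschitz behavior that corresponds to $D^*F(\infty,\oy)(0)=\{0\}$.

Their proof of the first criterion applies Ekeland's variational principle in a sequence of weighted metrics. The perturbed function is nonsmooth at its minimizer, so the sum rule for limiting subdifferentials is needed, followed by a passage from limiting normals back to regular ones. Nguyen and Ph\d{a}m \cite[Proposition~3.4]{NP} later computed the modulus of metric regularity at infinity by the same method. The proof of the second criterion repeats the Ekeland argument. It also quotes the classical Mordukhovich criterion, Rockafellar's theorem on the distance function \cite{R85}, and the subdifferential characterization of Lipschitz continuity.

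\subsection*{Contributions.}
We prove these results in full, starting from the definitions. The only existence theorems used are those of Weierstrass and Bolzano--Weierstrass.

\begin{enumerate}[{\rm $\bullet$}]
\item The difficult implication of each criterion is reduced to Lemma~\ref{key}. If $z$ lies within $\mu r$ of $F(a)$ but outside $F(a+r\B)$, we minimize
\[
\|y-z\|+\frac{\mu}{r}\|x-a\|^2
\]
over the graph of $F$. A minimizer has $\|x-a\|\le r$, hence $y\ne z$. The function is therefore differentiable there, and its negative gradient is the normal vector that we need.

\item The lemma for $F$ gives the first criterion, and the lemma for $F^{-1}$ gives the second. Each proof is one cycle of four implications.

\item Replacing the square by a power $p$ close to $1$ gives the exact moduli.

\item Fermat's rule at infinity \cite[Theorem~5.2]{KPTT} is proved by one further minimization, without case distinctions, the nonlinear scalarization function of \cite{KPTT}, or a coderivative sum rule.
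\end{enumerate}

The ingredients have a long history. Minimizing the distance to a target is a textbook way to prove that a smooth map is open. Replacing Ekeland's perturbation by a power of the norm is the idea of Borwein and Preiss \cite{BP87}, and it is well known that in finite dimensions such principles reduce to the Weierstrass theorem; see \cite{HU83} and \cite[Chapter~2]{BZ05}. Differentiating a distance that cannot vanish is the device behind Mordukhovich's method of metric approximations \cite{M80}. What is offered here is their combination into a direct proof of the results at infinity.

Section~\ref{S2} fixes the terminology and verifies three standard facts. Section~\ref{S3} contains the lemma, Section~\ref{S4} the two criteria, and Section~\ref{S5} Fermat's rule.

\section{Preliminaries}\label{S2}

\subsection{Notation and definitions}
All spaces, including products, carry the Euclidean norm. We write $\B$ for the closed unit ball and $\B_R:=R\B$. The conventions $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$ are in force; in particular $\dist(y,\emptyset)=\infty$. A finite distance to a closed set is always attained.

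From now on $F\colon\R^n\rightrightarrows\R^m$ is a mapping whose graph
\[
G:=\gph F=\{(x,y)\mid y\in F(x)\}
\]
is closed. We put $F^{-1}(y):=\{x\mid y\in F(x)\}$ and $d_F(x,y):=\dist(y,F(x))$. The image of a set is the union of the images of its points, so $F^{-1}(V)=\{x\mid F(x)\cap V\ne\emptyset\}$.

The notation $(x,y)\xrightarrow{G}(\infty,\oy)$ stands for $(x,y)\in G$, $\|x\|\to\infty$ and $y\to\oy$. The \emph{Jelonek set} $J(F)$ consists of the values $\oy$ for which a sequence of this kind exists. The outer limit $\Limsup$ of a family of sets is the set of all limits of elements chosen from these sets along sequences of the indicated type.

\subsection{Normal cones, coderivatives and subdifferentials}

\begin{definition}
Let $w\in S\subset\R^d$. A vector $\xi$ belongs to the \emph{regular normal cone} $\widehat N_S(w)$ if, for each $\epsilon>0$,
\[
\langle\xi,w'-w\rangle\le\epsilon\|w'-w\|\quad\text{for all $w'\in S$ close enough to $w$.}
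\]
The \emph{limiting normal cone} is $N_S(w):=\Limsup_{w'\xrightarrow{S}w}\widehat N_S(w')$. If $f\colon\R^d\to\R\cup\{\infty\}$ is finite at $w$, its \emph{limiting subdifferential} there is
\[
\partial f(w):=\{\xi\mid(\xi,-1)\in N_{\epi f}(w,f(w))\},
\]
where $\epi f:=\{(w',t)\in\R^d\times\R\mid f(w')\le t\}$.
\end{definition}

\begin{definition}[see \cite{KPTT}]
For $\oy\in J(F)$, the \emph{normal cone} to $G$ and the \emph{coderivative} of $F$ at $(\infty,\oy)$ are
\begin{align*}
N_G(\infty,\oy)&:=\Limsup_{(x,y)\xrightarrow{G}(\infty,\oy)}\widehat N_G(x,y),\\
D^*F(\infty,\oy)(v)&:=\{u\mid(u,-v)\in N_G(\infty,\oy)\}.
\end{align*}
\end{definition}

The two criteria concern the sets
\begin{align*}
\ker D^*F(\infty,\oy)&=\{v\mid(0,-v)\in N_G(\infty,\oy)\},\\
D^*F(\infty,\oy)(0)&=\{u\mid(u,0)\in N_G(\infty,\oy)\}.
\end{align*}
Both contain the origin, since $\oy\in J(F)$.

\subsection{Known facts}
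We include the short proofs of the next three lemmas. The last two are needed only for condition (iv) of Theorem~\ref{T2} and for the final assertion of that theorem.

\begin{lemma}\label{grad}
If $w$ minimizes $\varphi$ over $S$ and $\varphi$ is differentiable at $w$, then $-\nabla\varphi(w)\in\widehat N_S(w)$.
\end{lemma}

\begin{proof}
For $w'\in S$ we have $0\le\varphi(w')-\varphi(w)=\langle\nabla\varphi(w),w'-w\rangle+o(\|w'-w\|)$.
\end{proof}

\begin{lemma}\label{lip}
If $f$ is $\ell$-Lipschitz near $w$, then $\partial f(w)\subset\ell\B$.
\end{lemma}

\begin{proof}
Let $(\xi,-\lambda)\in\widehat N_{\epi f}(w',t)$ with $w'$ near $w$. The point $(w',t)+s(\xi,\ell\|\xi\|)$ lies in $\epi f$ for small $s>0$, so $\|\xi\|^2\le\lambda\ell\|\xi\|$. This inequality passes to the limiting normals at $(w,f(w))$, and for $\lambda=1$ it gives $\|\xi\|\le\ell$.
\end{proof}

The following link between $G$ and $d_F$ goes back to Thibault \cite{T91}.

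\begin{lemma}\label{dist}
If $(u,v)\in\widehat N_G(a,b)$ and $\|v\|\le1$, then $(u,v)\in\partial d_F(a,b)$.
\end{lemma}

\begin{proof}
Let $\epsilon>0$. Given $(x,y,t)\in\epi d_F$, choose $z\in F(x)$ with $\|z-y\|\le t$. If $(x,y,t)$ is close enough to $(a,b,0)$, then $(x,z)$ is close to $(a,b)$, and
\begin{align*}
\langle u,x-a\rangle+\langle v,y-b\rangle-t
&\le\langle u,x-a\rangle+\langle v,z-b\rangle\\
&\le\epsilon\big(\|(x-a,y-b)\|+t\big).
\end{align*}
Thus $(u,v,-1)\in\widehat N_{\epi d_F}(a,b,0)$.
\end{proof}

\section{Normals from missed values}\label{S3}

If $F$ misses a nearby value, then its graph has a regular normal whose first component is small. Only the case $p=2$ of the following lemma is needed for the two criteria.

\begin{lemma}\label{key}
Let $(a,b)\in G$, $r>0$, $\mu>0$ and $p>1$. Suppose that
\[
\|z-b\|\le\mu r\quad\text{and}\quad z\notin F(a+r\B).
\]
Then there are $(x,y)\in G$ and $(u,v)\in\widehat N_G(x,y)$ with
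\[
\|x-a\|\le r,\qquad\|y-z\|\le\mu r,\qquad\|u\|\le p\mu,\qquad\|v\|=1.
\]
\end{lemma}

\begin{proof}
The continuous function
\[
\varphi(x,y):=\|y-z\|+\mu r\Big(\frac{\|x-a\|}{r}\Big)^p
\]
has bounded sublevel sets, so it attains its minimum over the closed set $G$ at some point $(x,y)$. From $\varphi(x,y)\le\varphi(a,b)\le\mu r$ we get $\|y-z\|\le\mu r$ and $\|x-a\|\le r$. Hence $y\in F(a+r\B)$, so $y\ne z$ and $\varphi$ is differentiable at $(x,y)$. By Lemma~\ref{grad}, the vector $(u,v):=-\nabla\varphi(x,y)$ lies in $\widehat N_G(x,y)$. It satisfies $\|v\|=1$ and $\|u\|=p\mu(\|x-a\|/r)^{p-1}\le p\mu$.
\end{proof}

\section{Well-posedness and Mordukhovich's criterion at infinity}\label{S4}

We begin with \cite[Theorem~4.1]{KPTT}. Its substance is the implication (i) $\Rightarrow$ (ii). The other three implications are routine, and we argue essentially as in \cite{KPTT}.

\begin{theorem}\label{T1}
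For a closed-graph mapping $F\colon\R^n\rightrightarrows\R^m$ and a value $\oy\in J(F)$, the four properties below are equivalent.
\begin{enumerate}[\rm(i)]
\item $\ker D^*F(\infty,\oy)=\{0\}$.

\item {\rm(linear openness):} For some $R,\mu,\epsilon>0$ and some neighborhood $V$ of $\oy$,
\[
\big(F(x)+\mu r\B\big)\cap V\subset F(x+r\B)\quad\text{if }\|x\|>R\text{ and }0<r<\epsilon.
\]

\item {\rm(metric regularity):} For some $R,\ell,\gamma>0$ and some neighborhood $V$ of $\oy$,
\[
\dist(x,F^{-1}(y))\le\ell\dist(y,F(x))
\]
if $\|x\|>R$, $y\in V$ and $\dist(y,F(x))<\gamma$.

\item {\rm(Lipschitz-like inverse):} For some $R,\ell>0$ and some neighborhood $V$ of $\oy$,
\[
F^{-1}(y')\setminus\B_R\subset F^{-1}(y)+\ell\|y'-y\|\B\quad\text{if }y,y'\in V.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Suppose that (ii) fails. Taking $R=k$, $\mu=\epsilon=1/k$ and $V=\oy+\frac1k\B$ for $k=1,2,\dots$, we find $(a_k,b_k)\in G$, $r_k\in(0,1/k)$ and $z_k\to\oy$ with
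\[
\|a_k\|>k,\qquad\|z_k-b_k\|\le r_k/k,\qquad z_k\notin F(a_k+r_k\B).
\]
Lemma~\ref{key} with $p=2$ supplies points $(x_k,y_k)\xrightarrow{G}(\infty,\oy)$ and normals $(u_k,v_k)\in\widehat N_G(x_k,y_k)$ with $\|u_k\|\le2/k$ and $\|v_k\|=1$. A cluster point $v$ of the $v_k$ is a unit vector with $(0,v)\in N_G(\infty,\oy)$, contrary to (i).

(ii) $\Rightarrow$ (iii). Put $\ell:=1/\mu$ and $\gamma:=\mu\epsilon$. For $x,y$ as in (iii), let $r:=\ell\dist(y,F(x))<\epsilon$. Then $y\in(F(x)+\mu r\B)\cap V$. Hence $y\in F(x+r\B)$, trivially if $r=0$ and by (ii) otherwise. Thus $\dist(x,F^{-1}(y))\le r$.

(iii) $\Rightarrow$ (iv). Shrink $V$ to have diameter less than $\gamma$. If $y,y'\in V$ and $x\in F^{-1}(y')\setminus\B_R$, then $\dist(y,F(x))\le\|y'-y\|<\gamma$. Hence $x$ lies within $\ell\|y'-y\|$ of the closed set $F^{-1}(y)$.

(iv) $\Rightarrow$ (i). We may take $V$ open. Let $(u,v)\in\widehat N_G(x,y)$ with $\|x\|>R$ and $y\in V$. For small $t>0$, (iv) provides $x_t\in F^{-1}(y+tv)$ with $\|x_t-x\|\le\ell t\|v\|$. Therefore
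\begin{equation}\label{test}
t\|v\|^2-\ell t\|u\|\|v\|\le\langle u,x_t-x\rangle+\langle v,tv\rangle\le o(t),
\end{equation}
and so $\|v\|\le\ell\|u\|$. In the limit this inequality holds on $N_G(\infty,\oy)$, which gives (i).
\end{proof}

The second criterion is \cite[Theorem~4.5]{KPTT}. To state it, set
\[
\mathscr F:=\Limsup_{(x,y)\xrightarrow{G}(\infty,\oy)}\partial d_F(x,y),\qquad
\mathscr F^\infty:=\Limsup_{\substack{(x,y)\xrightarrow{G}(\infty,\oy)\\ r\searrow0}}r\,\partial d_F(x,y).
\]

\begin{theorem}\label{T2}
For a closed-graph mapping $F\colon\R^n\rightrightarrows\R^m$ and a value $\oy\in J(F)$, the four properties below are equivalent.
\begin{enumerate}[\rm(i)]
\item $D^*F(\infty,\oy)(0)=\{0\}$.

\item For some $R,\ell>0$ and some open neighborhood $V$ of $\oy$, the set $U:=F^{-1}(V)\setminus\B_R$ is open and
\[
F(x)\cap V\subset F(x')+\ell\|x-x'\|\B\quad\text{if }x,x'\in U.
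\]

\item For some $R,\ell>0$ and some neighborhood $V$ of $\oy$, the function $d_F$ is $\ell$-Lipschitz near every $(x,y)\in G$ with $\|x\|>R$ and $y\in V$.

\item $\mathscr F^\infty=\{0\}$.
\end{enumerate}
Moreover, $\mathscr F\subset\ell\B$ for every $\ell$ as in {\rm(iii)}.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Let $V_k$ be the open ball of radius $1/k$ about $\oy$. We claim that for some integer $k\ge1$,
\begin{equation}\label{claim}
b\in F(z)+k\|z-a\|\B
\end{equation}
whenever $\|a\|>k$, $b\in F(a)\cap V_k$ and $k\|z-a\|\le2/k$.

If not, each $k$ has a violating triple $a_k,b_k,z_k$. Then $r_k:=k\|z_k-a_k\|$ lies in $(0,2/k]$, and $z_k\notin F^{-1}(b_k+r_k\B)$. Apply Lemma~\ref{key} to $F^{-1}$ at $(b_k,a_k)$ with $\mu=1/k$ and $p=2$. It gives $(x_k,y_k)\in G$ and $(u_k,v_k)\in\widehat N_G(x_k,y_k)$ with
\[
\|y_k-b_k\|\le r_k,\qquad\|x_k-z_k\|\le r_k/k,\qquad\|v_k\|\le2/k,\qquad\|u_k\|=1.
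\]
Thus $(x_k,y_k)\xrightarrow{G}(\infty,\oy)$, and a cluster point $u$ of the $u_k$ is a unit vector with $(u,0)\in N_G(\infty,\oy)$. This contradicts (i) and proves the claim.

For such a $k$, take $R=\ell=k$ and $V=V_k$. Let $a\in U$ and $b\in F(a)\cap V$. By \eqref{claim}, $F(z)$ meets the open set $V$ for all $z$ near $a$, so $U$ is open. It remains to check \eqref{claim} for those $z\in U$ with $k\|z-a\|>2/k$. It holds for them because $F(z)$ meets $V$, a set of diameter $2/k$ that contains $b$.

(ii) $\Rightarrow$ (iii). Let $(a,b)\in G$ with $\|a\|>R$ and $b\in V$, so that $a\in U$. For $x\in U$ and $y\in\R^m$, let $z$ be a point of $F(x)$ nearest to $y$. By (ii),
\[
\|z-y\|\le\|y-b\|+\dist(b,F(x))\le\|y-b\|+\ell\|x-a\|.
\]
Since $U$ and $V$ are open, $(a,b)$ has a neighborhood $W\subset U\times\R^m$ such that $z\in V$ whenever $(x,y)\in W$. For $(x,y),(x',y')\in W$, applying (ii) to $z\in F(x)\cap V$ gives
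\[
d_F(x',y')\le\|y'-z\|+\ell\|x'-x\|\le d_F(x,y)+\|y'-y\|+\ell\|x'-x\|.
\]
Hence $d_F$ is $\sqrt{1+\ell^2}$-Lipschitz on $W$.

(iii) $\Rightarrow$ (iv). Lemmas~\ref{lip} and~\ref{dist} give $0\in\partial d_F(x,y)\subset\ell\B$ at every $(x,y)\in G$ with $\|x\|>R$ and $y\in V$. Hence $\mathscr F^\infty=\{0\}$ and $\mathscr F\subset\ell\B$, which also proves the final assertion.

(iv) $\Rightarrow$ (i). Let $(u,0)\in N_G(\infty,\oy)$ be the limit of $(u_k,v_k)\in\widehat N_G(x_k,y_k)$, where $(x_k,y_k)\xrightarrow{G}(\infty,\oy)$. Choose positive numbers $r_k\searrow0$ with $r_k\ge\|v_k\|$. Lemma~\ref{dist}, applied to $(u_k,v_k)/r_k$, gives $(u_k,v_k)\in r_k\,\partial d_F(x_k,y_k)$. So $(u,0)\in\mathscr F^\infty=\{0\}$.
\end{proof}

\begin{remark}
Conditions (ii) and (iii) of Theorem~\ref{T2} persist when $\ell$ is increased, so one constant can serve in the whole statement. An arbitrary constant from (ii) need not bound $\mathscr F$. For $F\equiv\{0\}$, condition (ii) holds with every $\ell>0$, whereas $\mathscr F=\{0\}\times\B$.
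\end{remark}

The freedom in the choice of $p$ yields the best constants. Put
\begin{align*}
\mu_*&:=\inf\{\|u\|\mid(u,v)\in N_G(\infty,\oy),\ \|v\|=1\},\\
\nu_*&:=\inf\{\|v\|\mid(u,v)\in N_G(\infty,\oy),\ \|u\|=1\},
\end{align*}
so that $1/\nu_*$ is the outer norm of $D^*F(\infty,\oy)$. The upper bounds in the next statement are implicit in the proofs in \cite{KPTT}, and the formula for metric regularity is \cite[Proposition~3.4]{NP}.

\begin{proposition}[exact moduli]
In Theorem~\ref{T1}, the infima of the admissible values of $1/\mu$ in {\rm(ii)}, of $\ell$ in {\rm(iii)} and of $\ell$ in {\rm(iv)} all equal $1/\mu_*$. In Theorem~\ref{T2}{\rm(ii)}, the infimum of the admissible values of $\ell$ equals $1/\nu_*$.
\end{proposition}

\begin{proof}
Let $0<\mu<\mu_*$ and choose $p>1$ with $p\mu<\mu_*$. In the proof of (i) $\Rightarrow$ (ii) of Theorem~\ref{T1}, use this $p$ and keep $\mu$ fixed instead of taking $\mu=1/k$. Failure of (ii) at the rate $\mu$ would produce $(u,v)\in N_G(\infty,\oy)$ with $\|u\|\le p\mu$ and $\|v\|=1$, which is impossible. So $\mu$ is admissible. The other implications turn any admissible $\mu$ into $\ell=1/\mu$ in (iii), preserve $\ell$ from (iii) to (iv), and show that any $\ell$ in (iv) is at least $1/\mu_*$. This proves the first assertion.

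Now let $\ell>1/\nu_*$ and choose $p>1$ with $p/\ell<\nu_*$. In the proof of (i) $\Rightarrow$ (ii) of Theorem~\ref{T2}, replace $k\|z-a\|$ by $\ell\|z-a\|$ throughout, and apply Lemma~\ref{key} with this $p$ and $\mu=1/\ell$. Failure of the claim would produce $(u,v)\in N_G(\infty,\oy)$ with $\|u\|=1$ and $\|v\|\le p/\ell$, which is impossible. So $\ell$ is admissible. Conversely, let $\ell$ be admissible, and let $(u,v)\in\widehat N_G(x,y)$ with $\|x\|>R$ and $y\in V$. As $U$ is open, for small $t>0$ there is $y_t\in F(x+tu)$ with $\|y_t-y\|\le\ell t\|u\|$. The computation \eqref{test}, with the variables interchanged, gives $\|u\|\le\ell\|v\|$. Passing to the limit, we get $\ell\ge1/\nu_*$.
\end{proof}

\section{Fermat's rule at infinity}\label{S5}

Fix an unbounded closed set $\Omega\subset\R^n$ and a pointed closed convex cone $K\subsetneq\R^m$ with $\operatorname{int}K\ne\emptyset$. Write
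\[
K^+:=\{c^*\mid\langle c^*,c\rangle\ge0\text{ for all }c\in K\},\qquad
N_\Omega(\infty):=\Limsup_{x\in\Omega,\ \|x\|\to\infty}\widehat N_\Omega(x).
\]

\begin{definition}
A point $\oy\in\operatorname{cl}F(\Omega)$ is a \emph{weak efficient value} of $F$ on $\Omega$ if $F(\Omega)$ does not meet $\oy-\operatorname{int}K$.
\end{definition}

The following result is \cite[Theorem~5.2]{KPTT}. Our argument adapts the metric approximation proof of the finite-dimensional extremal principle \cite[Chapter~2]{M06} by letting the base point move to infinity. Extremal principles along unbounded sequences are developed in \cite{CK}.

\begin{theorem}[Fermat's rule at infinity]
Let $\oy\notin F(\Omega)$ be a weak efficient value of $F$ on $\Omega$. Then $\oy\in J(F)$. If in addition
\begin{equation}\label{cq}
D^*F(\infty,\oy)(0)\cap\big(-N_\Omega(\infty)\big)=\{0\},
\end{equation}
then $0\in D^*F(\infty,\oy)(c^*)+N_\Omega(\infty)$ for some nonzero $c^*\in K^+$.
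\end{theorem}

\begin{proof}
Choose $a_k\in\Omega$ and $b_k\in F(a_k)$ with $b_k\to\oy$. Since $G$ and $\Omega$ are closed and $\oy\notin F(\Omega)$, we have $\|a_k\|\to\infty$, and so $\oy\in J(F)$. Fix $e\in\operatorname{int}K$ and put $z_k:=\oy-e/k$. The set $z_k-K$ lies in $\oy-\operatorname{int}K$ and therefore misses $F(\Omega)$.

The continuous function
\[
\varphi_k(x,y,w,c):=\|(x-w,\ y+c-z_k)\|+\|(x-a_k,\ y-b_k)\|^2
\]
has bounded sublevel sets, so it has a minimizer $(x_k,y_k,w_k,c_k)$ over $G\times\Omega\times K$. The minimum is at most $\varphi_k(a_k,b_k,a_k,0)=\|b_k-z_k\|$, which tends to $0$. Hence $\eta_k:=(x_k-a_k,y_k-b_k)\to0$ and $x_k-w_k\to0$. In particular $(x_k,y_k)\xrightarrow{G}(\infty,\oy)$ and $\|w_k\|\to\infty$.

The vector $(x_k-w_k,\ y_k+c_k-z_k)$ is nonzero, since otherwise $y_k\in F(\Omega)\cap(z_k-K)$. Let $(u_k,v_k)$ be this vector divided by its norm. Lemma~\ref{grad}, applied separately in the variables $(x,y)$, $w$ and $c$, gives
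\[
-(u_k,v_k)-2\eta_k\in\widehat N_G(x_k,y_k),\qquad u_k\in\widehat N_\Omega(w_k),\qquad-v_k\in\widehat N_K(c_k).
\]
The last inclusion implies $v_k\in K^+$, because $c_k+tc\in K$ for all $c\in K$ and $t>0$. A cluster point $(u,c^*)$ of the unit vectors $(u_k,v_k)$ therefore satisfies
\[
-u\in D^*F(\infty,\oy)(c^*),\qquad u\in N_\Omega(\infty),\qquad c^*\in K^+.
\]
If $c^*$ were zero, \eqref{cq} would force $u=0$, contradicting $\|(u,c^*)\|=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP87} J.~M. Borwein and D.~Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. \emph{Trans. Amer. Math. Soc.}, 303:517--527, 1987.

\bibitem{BZ05} J.~M. Borwein and Q.~J. Zhu. \emph{Techniques of Variational Analysis}. Springer, New York, 2005.

\bibitem{CK} N.~D. Cuong and A.~Y. Kruger. Sequential extremal principle and necessary conditions for minimizing sequences. arXiv:2502.19884, 2025.

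\bibitem{HU83} J.-B. Hiriart-Urruty. A short proof of the variational principle for approximate solutions of a minimization problem. \emph{Amer. Math. Monthly}, 90:206--207, 1983.

\bibitem{I17} A.~D. Ioffe. \emph{Variational Analysis of Regular Mappings: Theory and Applications}. Springer, Cham, 2017.

\bibitem{KPTT} D.~S. Kim, T.-S. Ph\d{a}m, N.~M. Tung, and N.~V. Tuyen. Coderivatives at infinity of set-valued mappings. arXiv:2311.18370, 2023. Journal version: Coderivatives at infinity of set-valued mappings with applications to optimization, \emph{Math. Oper. Res.}, doi:10.1287/moor.2025.1072. Theorem numbers and comparisons in the text refer to the arXiv version.

\bibitem{M80} B.~S. Mordukhovich. Metric approximations and necessary optimality conditions for general classes of nonsmooth extremal problems. \emph{Soviet Math. Dokl.}, 22:526--530, 1980.

\bibitem{M93} B.~S. Mordukhovich. Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions. \emph{Trans. Amer. Math. Soc.}, 340:1--35, 1993.

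\bibitem{M06} B.~S. Mordukhovich. \emph{Variational Analysis and Generalized Differentiation I: Basic Theory}. Springer, Berlin, 2006.

\bibitem{M18} B.~S. Mordukhovich. \emph{Variational Analysis and Applications}. Springer, Cham, 2018.

\bibitem{NP} M.~T. Nguyen and T.-S. Ph\d{a}m. The radius of metric regularity at infinity. arXiv:2502.09134, 2025.

\bibitem{R85} R.~T. Rockafellar. Lipschitzian properties of multifunctions. \emph{Nonlinear Anal.}, 9:867--885, 1985.

\bibitem{RW98} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, Berlin, 1998.

\bibitem{T91} L.~Thibault. On subdifferentials of optimal value functions. \emph{SIAM J. Control Optim.}, 29:1019--1036, 1991.

\end{thebibliography}

\end{document}
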